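# Blow-up of a probabilistic scheme for linear quadratic Hamilton-Jacobi-Bellman equations and the critical growth of the final reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akian and Fodjo (2017) constructed a probabilistic scheme for Hamilton-Jacobi-Bellman equations and proved its convergence for bounded data. Their max-plus algorithm is designed for switched linear quadratic problems, for which a convergence theorem was missing. Here, we show that no such theorem holds on this class. We take exact expectations, a Brownian reference process, positive weights, constant diffusion matrices, no discount, and a continuum control acting on all coordinates. If the final reward is a maximum of quadratic forms whose Hessians have no greatest element, then the numerical solution with time step $h$ tends to $+\infty$ at every point before the horizon $T$, and $h\log\log v^h(t,x)\to (T-t)\log 2$. We then find how far convergence extends when the coefficients do not depend on the state and the diffusion matrices strictly dominate the reference one. For a nondecreasing function $L$, the scheme converges for all horizons and all final rewards with $|D\psi(x)|\le L(|x|)$ if and only if $L(r)=o(\sqrt{\log r})$. Finally, we prove that a monotone, additively subhomogeneous operator built on an uncontrolled process is affine on compactly supported functions as soon as it preserves random quadratic forms.

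## 1. Introduction

Fix a horizon $T>0$ and a finite set $\mathcal M$ of modes. A switching control $\mu_s\in\mathcal M$ and a continuum control $u_s\in\mathbb R^{d'}$ act on a state $\xi_s\in\mathbb R^d$ through
$$d\xi_s=f^{\mu_s}(\xi_s,u_s)\,ds+\sigma^{\mu_s}dW_s ,$$
where $W$ is a Brownian motion. The value function is
$$v(t,x)=\sup_{\mu,u}\mathbb E\Big[\int_t^T\ell^{\mu_s}(\xi_s,u_s)\,ds+\psi(\xi_T)\ \Big|\ \xi_t=x\Big].$$
In Sections 2 to 4 we make the following assumption.

**(LQ)** For each $m\in\mathcal M$, the matrix $\sigma^m$ is constant, $f^m$ is affine in $(x,u)$, and $f^m(0,\cdot)$ is onto $\mathbb R^d$. The map $\ell^m$ is quadratic in $(x,u)$ and strictly concave in $u$.

Then
$$H^m(x,p):=\max_u\big\{f^m(x,u)\cdot p+\ell^m(x,u)\big\}$$
is a polynomial of degree two whose Hessian in $p$ is positive definite. With $a^m=\sigma^m(\sigma^m)^{\mathsf T}$, the Hamilton-Jacobi-Bellman equation reads
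$$-\partial_tv-\max_{m\in\mathcal M}\Big\{\tfrac12\operatorname{tr}(a^mD^2v)+H^m(x,Dv)\Big\}=0,\qquad v(T,\cdot)=\psi. \tag{1}$$

Fahim, Touzi and Warin [10] extended the scheme of Bouchard and Touzi [5] and Zhang [16] to fully nonlinear equations, under a critical constraint on the diffusion matrices. In [2], Akian and Fodjo removed this constraint by using polynomial weights of higher degree, and proved convergence for bounded data.

Their max-plus algorithm [1, 2] follows McEneaney, Kaise and Han [13]. It is meant for linear quadratic problems in which $\psi$ is a maximum of quadratic forms. At the end of [2, Section 3], they point out that this calls for a convergence theorem under quadratic growth, and suggest that results of that kind can be obtained. Their later work [3] discretizes the first order terms differently, and we do not study that variant.

Here, we determine the limits of such an extension for the scheme of [2], with exact expectations and one simulated Brownian motion.

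* If the Hessians of the quadratic forms defining $\psi$ have no greatest element in the Loewner order, the scheme diverges at every point with $t<T$. This holds whatever the degree of the positive weights, and we compute the exact doubly exponential rate (Theorem 3.1).
* Suppose that the coefficients do not depend on $x$ and that $a^m>I$. Then the critical growth of $|D\psi(x)|$ is $\sqrt{\log|x|}$, and at this growth we find the critical horizon up to a constant factor (Theorem 4.1). The counterexamples are bounded and smooth.
* No change of the operator gives both properties on which the max-plus method relies, if the control acts on the drift and the sampled process is uncontrolled (Theorem 5.1).

The principle that doubly exponential growth outweighs Gaussian tails comes from Hutzenthaler, Jentzen and Kloeden [11]. Lionnet, dos Reis and Szpruch [12] applied it to backward equations whose driver is superlinear in the value variable. In both works the instability follows from a pointwise recursion. In (1) the nonlinearity acts on the gradient, so a large but flat function is not amplified, and this is the main obstacle in our proofs.

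For drivers quadratic in the gradient, Cheridito and Stadje [8, Example 4.1] showed that comparison fails for equations driven by a random walk, with data depending on the time step. Chassagneux and Richou studied linear stability in [6]. Convergence of truncated schemes is proved in [7, 14]. We know of no earlier proof that the untruncated Gaussian scheme diverges for a fixed final reward and a quadratic Hamiltonian, and of no earlier growth threshold.

Section 2 recalls the scheme and gives an example. Section 3 proves the divergence, Section 4 identifies the critical growth, and Section 5 turns to the max-plus method.

## 2. The probabilistic scheme of Akian and Fodjo

### 2.1. Description of the scheme

Let $h\le1$ be such that $T/h$ is an integer, and let $N$ be a standard normal vector of $\mathbb R^d$. We use even polynomials $\rho^m$ which satisfy, for some $\theta>0$,

**(W)** $\quad\mathbb E\rho^m(N)=1,\qquad \mathbb E[\rho^m(N)NN^{\mathsf T}]=a^m,\qquad \rho^m\ge\theta$.

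In some statements we also require

**(W+)** $\quad\rho^m(w)\ge\theta(1+|w|)$ for all $w\in\mathbb R^d$.

In [2], one writes $a^m-I=\sum_j s_j\,\nu_j\nu_j^{\mathsf T}$ with $s_j>0$ and $|\nu_j|=1$, and takes
$$\rho^m(w)=1+\sum_j\frac{s_j}{4k+2}\Big(\frac{(\nu_j\cdot w)^{4k+2}}{\mathbb E N_1^{4k+2}}-1\Big).$$
These weights satisfy (W) under the condition $\operatorname{tr}(a^m-I)<4k+2$ of [2, Theorem 3.3]. They satisfy (W+) if moreover $a^m>I$, as assumed in [2, Theorem 4.2].

Set
$$P\phi(x)=\mathbb E\,\phi(x+\sqrt hN),\qquad Q_m\phi(x)=\mathbb E\big[\rho^m(N)\phi(x+\sqrt hN)\big],$$
so that $DP\phi(x)=h^{-1/2}\mathbb E[N\phi(x+\sqrt hN)]$. When the simulated process is a standard Brownian motion, the operator of [2, Corollary 3.2] is
$$T_h\phi(x)=\max_{m\in\mathcal M}\big\{Q_m\phi(x)+hH^m(x,DP\phi(x))\big\}. \tag{2}$$
The case $k=0$ is the scheme of [10]. The case of one mode with $\rho\equiv1$ is the scheme of [5, 16].

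We write $v_n=T_h^n\psi$ and $v^h(T-nh,\cdot)=v_n$. The variable $t$ in $v^h(t,x)$ always belongs to the time grid. If $\psi$ is continuous with polynomial growth, then so is each $v_n$.

With $\varpi(w)=|w|+\sum_m\rho^m(w)$ and $\mathcal E\phi(x)=\mathbb E[\varpi(N)|\phi(x+\sqrt hN)|]$, we have
$$|Q_m\phi|\le\mathcal E\phi,\qquad \sqrt h\,|DP\phi|\le\mathcal E\phi. \tag{3}$$
Constants denoted by $C$ may change from line to line and never depend on $h$ or $n$.

### 2.2. An example

Take $d=2$, one mode, $f=u$, $\ell=-|u|^2/2$, $a=\frac32I$, and
$$\psi(x)=\max\big(-x_1^2-2x_2^2,\ -2x_1^2-x_2^2\big).$$
The critical constraint of [10] holds, and $k=0$ gives $\rho(w)=\frac12+\frac14|w|^2$. By the Cole-Hopf formula,
$$v(t,x)=\tfrac32\log\mathbb E\exp\Big(\tfrac23\psi\big(x+\sqrt{3(T-t)/2}\,N\big)\Big)\le0 .$$
Nevertheless, Theorem 3.1 will show that $v^h(t,x)\to+\infty$ for all $x$ and all $t<T$.

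Informally, the reason is the following. At distance $R$ from the origin, the gradient of $\psi$ jumps by an amount of order $R$ across the diagonal. One step of (2) creates a trench of depth $hR^2$ and width $\sqrt h$. The next step squares its slope and creates a ridge of height $h^2R^4$. The height is then squared at each step, until the ridge is felt at the origin.

## 3. Divergence for linear quadratic problems

**Theorem 3.1.** *Assume (LQ) and (W). Let $\psi=\max_i q_i$ be the maximum of finitely many polynomials of degree at most two, with Hessians $\Gamma_i$. Assume that no index $i$ satisfies $\Gamma_i\ge\Gamma_j$ for all $j$. Then, as $h\to0$, $v^h(t,x)\to+\infty$ and*
$$\log\log v^h(t,x)=(\log2+o(1))\,\frac{T-t}{h},$$
*uniformly for $x$ bounded and $T-t$ bounded away from zero.*

The value function itself is finite, for instance, whenever $\psi$ and the $\ell^m$ are bounded above. The proof uses four lemmas. The first two hold for any continuous $\psi$ with at most quadratic growth.

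**Lemma 3.2.** *There exist $\beta>0$ and functions $b_n(x)=\alpha_n|x|^2+\gamma_n$, with $0\le\alpha_n,\gamma_n\le C$ for $nh\le T$, such that $w_n:=v_n+b_n$ is nonnegative and $V_n:=P^2w_n$ satisfies*
$$V_{n+1}\ge\beta h\,|DV_n|^2, \tag{4}$$
$$w_J(x)\ge\theta^JJ^{-d/2}e^{-|x-y|^2/h}\,V_n(y)\qquad\text{for } n+4\le J\le T/h. \tag{5}$$
*If $\psi\ge0$ and the $H^m$ do not depend on $x$, one can take $b_n=C_0nh$, with $C_0$ and $\beta$ independent of $\psi$ and $T$.*

*Proof.* Fix one mode, and write $Q$ and $H$ for its operator and Hamiltonian. There is $C_0$ such that
$$H(x,p)\ge2\beta_0|p|^2-C_0(1+|x|^2)$$
for all small enough $\beta_0>0$. Choose $C_1\ge0$ such that $b_0:=C_1(1+|x|^2)\ge-\psi$, and define
$$b_{n+1}=Qb_n+(C_0+1)h(1+|x|^2).$$
By (W), $b_n$ has the required form, with $\alpha_n=C_1+(C_0+1)nh$. Fix $\beta_0$ so that $8\beta_0\alpha_n^2\le1$ for $nh\le T$. Since $2|DPv_n|^2\ge|DPw_n|^2-8\alpha_n^2|x|^2$, we get
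$$w_{n+1}\ge Qw_n+\beta_0h|DPw_n|^2. \tag{6}$$
In the special case of the statement, (6) follows directly from $H(p)\ge\beta_0|p|^2-C_0$.

Inequality (6) gives $w_n\ge0$ by induction. Comparing Gaussian densities shows that $P^2\ge2^{-d/2}P$ on nonnegative functions. So (6) and Jensen's inequality give
$$V_{n+1}\ge2^{-d/2}\beta_0h\,P|DPw_n|^2\ge2^{-d/2}\beta_0h\,|DV_n|^2,$$
which is (4).

For $j=J-n\ge4$, inequality (6) also gives $w_J\ge Q^jw_n\ge\theta^jP^jw_n$. For all $\xi\in\mathbb R^d$,
$$\frac{|x-\xi|^2}{2jh}\le\frac{|x-y|^2}{h}+\frac{|y-\xi|^2}{4h}.$$
Hence $P^jw_n(x)\ge(2/j)^{d/2}e^{-|x-y|^2/h}P^2w_n(y)$. This proves (5), because $\theta\le1$. ∎

The next lemma says that the maximum of $V_n$ on a ball is squared at each step, unless $V_n$ is already large at the center.

**Lemma 3.3.** *Let $M_n$ be the maximum of $V_n$ on the closed ball $B(x,r)$, and assume that $\kappa:=\beta h/(4r^2)\le1$. Let $n_0\le n_1\le T/h$ and $\eta>0$ be such that $\kappa M_{n_0}\ge e^\eta$. Then at least one of the following holds:*

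*(i) $M_{n_1}\ge\exp(2^{n_1-n_0}\eta)$;*

*(ii) $V_n(x)\ge\frac12\exp(2^{n-n_0}\eta)$ for some $n\in[n_0,n_1)$.*

*Proof.* Suppose that $V_n(x)\le M_n/2$. The mean value theorem gives a point of the ball where $|DV_n|\ge M_n/(2r)$. Then (4) yields $\kappa M_{n+1}\ge(\kappa M_n)^2$. Iterate this up to $n_1$, or up to the first $n$ such that $V_n(x)>M_n/2$. ∎

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, there is a constant $K$ such that, for $1\le n\le T/h$,*
$$\max\big(|v_n(x)|,V_n(x)\big)\le\big(K(2^{n/2}+|x|)\big)^{2^n}.$$

*Proof.* Choose $c\ge1$ such that $\||N|\|_{L^{2q}}\le c\sqrt q$ for all $q\ge1$, and put $A=c/(\sqrt2-1)$. We show by induction that
$$|v_n(x)|\le\big(K_n(A2^{n/2}+|x|)\big)^{2^n}$$
for a bounded sequence $K_n\ge1$. For $n=1$, this follows from $|D\psi(x)|\le C(1+|x|)$.

Assume the bound at step $n$, and set $q=2^n$ and $Y=K_n(A2^{(n+1)/2}+|x|)$. The Cauchy-Schwarz and Minkowski inequalities give
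$$\mathcal Ev_n(x)\le\|\varpi(N)\|_{L^2}\,K_n^q\big(A2^{n/2}+|x|+c2^{n/2}\big)^q=\|\varpi(N)\|_{L^2}\,Y^q .$$
By (3),
$$|v_{n+1}|\le\mathcal Ev_n+C(\mathcal Ev_n)^2+C(1+|x|^2)\le C'Y^{2q},$$
with $C'\ge1$ independent of $n$. So we may take $K_{n+1}=(C')^{1/2^{n+1}}K_n$, which is bounded. The bound for $V_n=P^2v_n+P^2b_n$ follows from one more application of Minkowski's inequality. ∎

The last lemma shows that the exponent $2^n$ is attained along the kinks of $\psi$.

**Lemma 3.5.** *Under the assumptions of Theorem 3.1, fix $n\ge2$, and let $R=R(h)$ satisfy $\liminf_{h\to0} h\log R>0$. For $h$ small enough, there is a point $x_h$ with $|x_h|\le2R$ and $V_n(x_h)\ge R^{2^n-1}$.*

*Proof.* We call an index *active* at a point if it attains the maximum under consideration at that point.

*Step 1: a kink at infinity.* Let $\psi_\infty(y)=\max_i\frac12y^{\mathsf T}\Gamma_iy$. Call one of the matrices $\Gamma_i$ *essential* if, on some nonempty open set, its form strictly exceeds those of all the other distinct matrices. By density, $\psi_\infty$ is the maximum of the essential forms. There are at least two essential matrices, since a single one would be a greatest element.

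The difference of two essential matrices is indefinite, so its kernel has codimension at least two. The complement $O$ of all these kernels is therefore connected and dense. The closed sets on which the essential matrices are active cover $O$, and each of them meets $O$. So two of them intersect in $O$. By homogeneity, we obtain a unit vector $y_0$ such that, if $I_0$ is the set of indices active for $\psi_\infty$ at $y_0$, the vectors $\Gamma_iy_0$, $i\in I_0$, are not all equal.

*Step 2: a kink of $\psi$.* Choose $\zeta$ such that $\varsigma_i:=\zeta\cdot\Gamma_iy_0$ is not constant on $I_0$. Put $y_s=y_0+s\zeta$ for $|s|\le\delta$. If $\delta$ is small, then only indices of $I_0$ are active for $\psi_\infty$ on this segment. Those active at $y_\delta$ maximize $\varsigma_i$ over $I_0$, and those active at $y_{-\delta}$ minimize it.

Since $R^{-2}q_i(Ry)\to\frac12y^{\mathsf T}\Gamma_iy$ uniformly on the segment, the same statements hold for $\psi$ at the points $Ry_s$ when $R$ is large. By connectedness, there is a point $x_h=Ry_s$ where two indices $i,j\in I_0$ with $\varsigma_i\ne\varsigma_j$ are active for $\psi$. If $\delta$ was chosen small enough, then $|x_h|\le2R$ and $|(\Gamma_i-\Gamma_j)x_h|\ge c_0R$ for a constant $c_0>0$.

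*Step 3: rescaling.* It suffices to prove the conclusion along a subsequence of any given sequence $h\to0$. Put $\lambda=\sqrt hR$, which tends to infinity. We may assume that $i$ and $j$ are fixed, that $x_h/R\to y$, and that for each index $l$,
$$\lambda^{-1}\big(q_l(x_h)-\psi(x_h)\big)\to\bar c_l\in[-\infty,0].$$
Then $\bar c_i=\bar c_j=0$ and $\Gamma_iy\ne\Gamma_jy$.

Let $\hat P$ and $\hat Q_m$ be the operators $P$ and $Q_m$ with $h=1$. The functions $U_l(z)=v_l(x_h+\sqrt hz)-\psi(x_h)$ satisfy
$$U_{l+1}(z)=\max_m\big\{\hat Q_mU_l(z)+hH^m\big(x_h+\sqrt hz,\ h^{-1/2}D\hat PU_l(z)\big)\big\}. \tag{7}$$
Write $\Rightarrow$ for pointwise convergence with a polynomial bound that is uniform in $h$. By dominated convergence, $\hat P$, $D\hat P$ and $\hat Q_m$ preserve this convergence. Expanding each $q_l$ at $x_h$ gives
$$\lambda^{-1}U_0\Rightarrow g,\qquad g(z)=\max_l\{\bar c_l+\Gamma_ly\cdot z\}.$$

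Let $H_2(x,p)$ be the maximum over $m$ of the homogeneous quadratic parts of the $H^m$. Divide (7) by $\lambda^{2^{l+1}}$. The terms $\hat Q_mU_l$ vanish in the limit, and we obtain inductively $\lambda^{-2^l}U_l\Rightarrow\Phi_l$ for $l\ge1$, where
$$\Phi_1=H_2(y,D\hat Pg),\qquad\Phi_{l+1}=H_2(0,D\hat P\Phi_l).$$
All the functions $\Phi_l$ are bounded and continuous.

*Step 4: no $\Phi_l$ is constant.* The function $\hat Pg$ is smooth and convex, and $\hat Pg-g$ is bounded. So the domain of its Legendre transform is the convex hull of the vectors $\Gamma_ly$ with $\bar c_l>-\infty$. The range of $D\hat Pg$ contains the relative interior of this domain [15, Theorem 23.4], hence a nontrivial segment. As $H_2(y,\cdot)$ is strictly convex, $\Phi_1$ is not constant.

Suppose that $\Phi_l$ is not constant. Then neither is $\hat P\Phi_l$, because Gaussian convolution is injective on bounded continuous functions. On the other hand, minimizing $\hat P\Phi_l(z)+\varepsilon\sqrt{1+|z|^2}$ shows that $\inf|D\hat P\Phi_l|=0$. Thus $\Phi_{l+1}$ is nonnegative, has infimum zero, and is not identically zero.

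It follows that $\hat P^2\Phi_n(0)>0$. Now
$$V_n(x_h)\ge\psi(x_h)+\hat P^2U_n(0),\qquad|\psi(x_h)|\le CR^2 .$$
Since $R$ grows exponentially in $1/h$, both $R^2$ and $R^{2^n-1}$ are negligible compared with $\lambda^{2^n}=h^{2^{n-1}}R^{2^n}$. The conclusion follows. ∎

*Proof of Theorem 3.1.* Let $J=(T-t)/h$, so that $J$ and $1/h$ are of the same order. The upper bound is Lemma 3.4.

For the lower bound, fix $\varepsilon\in(0,1/4)$ and $n_0$ with $\varepsilon2^{n_0}\ge4$. Set
$$R=2^{(1-2\varepsilon)J/2},\qquad r=3R,\qquad n_1=\lceil(1-\varepsilon)J\rceil .$$
For $h$ small, we have $n_1\le J-4$ and $R^{-3}\le\kappa\le1$, and the point $x_h$ of Lemma 3.5 lies in $B(x,r)$. Hence
$$\kappa M_{n_0}\ge R^{2^{n_0}-4}\ge e^\eta,\qquad\eta=(1-\varepsilon)2^{n_0}\log R .$$
We apply Lemma 3.3.

In case (i), inequality (5) gives
$$\log w_J(x)\ge2^{(1-\varepsilon)J}-9h^{-1}2^{(1-2\varepsilon)J}-CJ .$$

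In case (ii), Lemma 3.4 gives
$$\tfrac12R^{(1-\varepsilon)2^n}\le V_n(x)\le(C2^{n/2})^{2^n}.$$
This forces $n\ge(1-\varepsilon)(1-2\varepsilon)J-C\ge(1-3\varepsilon)J$. Then (5) with $y=x$ gives
$$\log w_J(x)\ge2^{(1-3\varepsilon)J}-CJ .$$

Since $w_J(x)-v_J(x)$ is bounded and $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 3.6.** Some assumption on the Hessians is needed. With one mode and one quadratic form, (2) reduces to an explicit Euler scheme for a Riccati equation. Theorem 3.1 does not decide the general case in which a greatest Hessian exists, and this case includes $d=1$. The next section applies in every dimension.

## 4. The critical growth of the final reward

In this section, $f^m$ and $\ell^m$ do not depend on $x$, so $H^m=H^m(p)$. For a locally Lipschitz function $\psi$, define
$$\Lambda(\psi)=\limsup_{r\to\infty}\frac{\operatorname{Lip}(\psi;B(0,r))^2}{\log r}.$$

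We use the comparison theorem of Da Lio and Ley [9, Theorem 2.1] in the following form. Let $\psi$ be continuous with at most quadratic growth. Consider an upper semicontinuous viscosity subsolution and a lower semicontinuous viscosity supersolution of (1), both equal to $\psi$ at time $T$ and bounded in absolute value by $C(1+|x|^2)$. Then the subsolution is below the supersolution. Below, $v$ denotes the unique viscosity solution in this growth class.

**Theorem 4.1.** *Assume (LQ) with $f^m$ and $\ell^m$ independent of $x$, and assume (W). There are positive constants $c_1,c_2$, depending only on $d$, $f^m$, $\ell^m$ and the weights, with the following properties.*

*(a) If (W+) holds and $T\Lambda(\psi)<c_1$, then $v^h\to v$ locally uniformly.*

*(b) For every $\Lambda>0$, there is a bounded $C^\infty$ function $\psi$ with $\Lambda(\psi)=\Lambda$ such that $v^h(t,x)\to+\infty$, locally uniformly in $x$, whenever $(T-t)\Lambda\ge c_2$.*

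Part (b) covers the scheme of [5, 16]. Part (a) does not, since $\rho\equiv1$ violates (W+).

We first bound the speed at which a perturbation spreads. Put $\Theta_n(s)=\max(e^s,e^{2^ns})$.

**Lemma 4.2.** *Let $\psi$ and $\bar\psi$ be continuous with polynomial growth, and assume that the functions $\bar v_n=T_h^n\bar\psi$ are $h^{-1/2}$-Lipschitz. Let $\omega$ be an $h^{-1/2}$-Lipschitz function such that $|\psi-\bar\psi|\le e^\omega$. Then $|v_n-\bar v_n|$ and $P^2|v_n-\bar v_n|$ are both at most $\Theta_n(\omega+K4^n)$, where $K$ depends only on $d$, the $H^m$ and the weights.*

*Proof.* For $\delta\ge0$, we have
$$e^\delta\Theta_n(s)\le\Theta_n(s+\delta)\le e^{2^n\delta}\Theta_n(s),\qquad\Theta_n+\Theta_n^2\le2\Theta_{n+1}.$$
Let $\Delta_n=v_n-\bar v_n$. The $H^m$ are quadratic and $\sqrt h|DP\bar v_n|\le1$, so (3) gives
$$|\Delta_{n+1}|\le C\big(\mathcal E\Delta_n+(\mathcal E\Delta_n)^2\big).$$

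Assume that $|\Delta_n|\le\Theta_n(\omega+K4^n)$, which is true for $n=0$, and set $s=\omega(x)+K4^n$. Then
$$\mathcal E\Delta_n(x)\le\Theta_n(s)\,\mathbb E\big[\varpi(N)e^{2^n|N|}\big]\le e^{C4^n}\Theta_n(s).$$
If $K$ is large enough, it follows that
$$|\Delta_{n+1}(x)|\le e^{3K4^n}\Theta_{n+1}(s)\le\Theta_{n+1}\big(\omega(x)+K4^{n+1}\big).$$
The same computation gives $P^2|\Delta_n|(x)\le e^{C4^n}\Theta_n(s)$. Increasing $K$ completes the proof. ∎

We shall compare (2) with a scheme in which the control is truncated, as in [7, 14]:
$$\tilde T_h\phi(x)=\max\big\{Q_m\phi(x)+hf^m(u)\cdot DP\phi(x)+h\ell^m(u)\ :\ m\in\mathcal M,\ \sqrt h\,|f^m(u)|\le\theta\big\}.$$
Under (W+), each weight $\rho^m(w)+\sqrt hf^m(u)\cdot w$ appearing here is nonnegative and has mean one. So $\tilde T_h$ is monotone and commutes with the addition of constants. It also commutes with translations, and therefore does not increase Lipschitz constants.

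Clearly $\tilde T_h\le T_h$. The maximizer in the definition of $H^m(p)$ is affine in $p$. Hence there is $\lambda_0\in(0,1]$ such that, for $h$ small,
$$\sqrt h\,|DP\phi(x)|\le\lambda_0\ \Longrightarrow\ \tilde T_h\phi(x)=T_h\phi(x). \tag{8}$$

**Lemma 4.3.** *Assume (W+). Let $\psi_h$ be continuous functions with $|\psi_h(x)|\le C(1+|x|^{3/2})$, converging locally uniformly to $\psi$. Then $\tilde T_h^{(T-t)/h}\psi_h(x)\to v(t,x)$ locally uniformly.*

*Proof.* Let $\alpha>0$ and $\chi_0(x)=|x-x_0|^2$. We have
$$\tilde T_h(\alpha\chi_0)\le T_h(\alpha\chi_0)\le(\alpha+Ch\alpha^2)\chi_0+Ch(1+\alpha).$$
By monotonicity and induction,
$$\tilde T_h^n(\alpha\chi_0)\le2\alpha\chi_0+C(1+2\alpha)nh\qquad\text{for } nh\le1/(4C\alpha).$$
Using a fixed control with $f^m(u)=0$, we also get
$$\tilde T_h^n(-\alpha\chi_0)\ge-\alpha\chi_0-C(1+\alpha)nh .$$

For any $\alpha>0$, the functions $|\psi_h|$ are bounded by $\alpha|x|^2$ plus a constant. Taking $\alpha$ small shows that the upper and lower relaxed limits of the scheme have at most quadratic growth on $[0,T]$.

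Given $x_0$ and $\varepsilon>0$, there is $\alpha$ such that $|\psi_h-\psi(x_0)|\le\varepsilon+\alpha\chi_0$ for all small $h$. So both relaxed limits equal $\psi$ at time $T$.

By (8), (W) and Taylor's formula, $\tilde T_h$ is consistent with (1) on smooth test functions whose derivatives have polynomial growth. The argument of Barles and Souganidis [4, Theorem 2.1] then shows that the relaxed limits are a subsolution and a supersolution. That argument needs the extrema to be global, which is achieved here by adding a quartic term to the test function. By the comparison theorem, the two limits coincide. ∎

*Proof of Theorem 4.1(a).* Let $c_1=\lambda_0^2/\log4$, and choose $\tau>T\log4$ such that $\tau\Lambda(\psi)<\lambda_0^2$. Put $R=e^{\tau/h}$, and let $\bar\psi$ be the composition of $\psi$ with the projection onto $B(0,R)$.

For $h$ small, $\sqrt h\operatorname{Lip}(\bar\psi)\le\lambda_0$. By (8) and induction, $\bar v_n:=T_h^n\bar\psi$ equals $\tilde T_h^n\bar\psi$ and obeys the same Lipschitz bound. By Lemma 4.3, $\bar v_n$ converges to $v$.

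The difference $\psi-\bar\psi$ vanishes on $B(0,R)$ and is at most $C|x|^2$ in absolute value outside. So Lemma 4.2 applies, for $h$ small, with $\omega(x)=(|x|-R/2)/\sqrt h$. For $|x|\le R/4$ and $n\le T/h$,
$$\omega(x)+K4^n\le-\tfrac14e^{\tau/h}+K4^{T/h}\longrightarrow-\infty .$$
Thus $v_n-\bar v_n\to0$ locally uniformly. ∎

*Proof of Theorem 4.1(b).* Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Let $A\ge e$ be a constant to be fixed below, independently of $\Lambda$ and $T$. Choose a unit vector $\mathbf e$ and set
$$\tau=\frac{A^2\|D\chi\|_\infty^2}{\Lambda},\qquad R_j=e^{\tau4^j},\qquad\psi(x)=A\sum_{j\ge j_0}\chi\big(2^j(x-R_j\mathbf e)\big). \tag{9}$$
Here $j_0\ge0$ is such that $R_{j+1}\ge4R_j\ge16$ for $j\ge j_0$. The bumps are disjoint, $0\le\psi\le A$, and $\Lambda(\psi)=\Lambda$. We take $c_2=4A^2\|D\chi\|_\infty^2$, so the assumption on $t$ is $T-t\ge4\tau$.

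Given a small $h$, define $j$ by $4^{-j-1}<h\le4^{-j}$, and put $R=R_j$. Then
$$e^{\tau/(4h)}<R\le e^{\tau/h},$$
and the radius $2^{-j}$ of the $j$th bump lies in $[\sqrt h,2\sqrt h)$. We use Lemma 3.2 with $b_n=C_0nh$.

*Step 1: growth near the $j$th bump.* Apply Lemma 4.2 with $\bar\psi=0$, for which $\bar v_n=nh\max_mH^m(0)$, and with
$$\omega(x)=\log A-\operatorname{dist}(x,\operatorname{supp}\psi)/\sqrt h .$$
Let $r_n=2+\log A+K4^n$ and $y_n=(R+r_n\sqrt h)\mathbf e$. As long as $r_n\le R/4$, the point $y_n$ is at distance at least $(r_n-2)\sqrt h$ from $\operatorname{supp}\psi$. Hence $\omega(y_n)+K4^n\le0$, and
$$V_n(y_n)\le1+Cn .$$

Let $M'_n$ be the maximum of $V_n$ on $B(R\mathbf e,r_n\sqrt h)$. If $M_n'\ge2(1+Cn)$, then $|DV_n|\ge M'_n/(4r_n\sqrt h)$ at some point of this ball. By (4),
$$M'_{n+1}\ge\frac{\beta (M_n')^2}{16r_n^2}\ge\frac{(M_n')^2}{16^nB},\qquad B:=C_2(\log A)^2 .$$
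Here $C_2$ is independent of $A$, $\Lambda$ and $T$. We take it large enough that $16^{n+1}B\ge2(1+Cn)$ for all $n$.

Moreover,
$$M_0'\ge P^2\psi(R\mathbf e)\ge A\,\mathbb P\big(\sqrt2|N|\le1/2\big).$$
We now fix $A$ so large that the right-hand side is at least $16eB$. By induction,
$$M'_n\ge16^{n+1}Be^{2^n}\qquad\text{as long as } r_n\le R/4 .$$
For $h$ small, this applies to $n_0=\lfloor\frac14\log_2R\rfloor$. We conclude that $V_{n_0}\ge\exp(R^{1/4}/2)$ at some point of $B(0,5R/4)$.

*Step 2: propagation to $x$.* For $h$ small, Lemma 3.3 applies with
$$r=2R,\qquad\eta=R^{1/4}/4,\qquad n_1=n_0+\lceil2\log_2R\rceil .$$
With $J=(T-t)/h$, we have $n_1\le3.3\,\tau/h+1\le J-4$. By (5), $\log w_J(x)$ is at least

* $R^{9/4}/4-4R^2/h-CJ$ in case (i);
* $R^{1/4}/4-CJ$ in case (ii).

Both quantities exceed $R^{1/4}/5$ for $h$ small. Hence $v^h(t,x)\to+\infty$. ∎

**Corollary 4.4.** *Assume (LQ) with $f^m$ and $\ell^m$ independent of $x$, together with (W) and (W+). Let $L:[0,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent:*

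*(i) for every horizon and every locally Lipschitz $\psi$ with $|D\psi(x)|\le L(|x|)$ almost everywhere, the scheme converges to the solution of (1);*

*(ii) $L(r)=o(\sqrt{\log r})$ as $r\to\infty$.*

*Proof.* If (ii) holds, then $\Lambda(\psi)=0$ and Theorem 4.1(a) applies.

Otherwise, there are $\varepsilon>0$ and $r_i\to\infty$ such that $L(r_i)^2\ge\varepsilon\log r_i$. Use (9) with $\tau=8A^2\|D\chi\|_\infty^2/\varepsilon$, but keep only the following bumps. For each large $i$, keep the least $j$ such that $R_j\ge r_i+1$. For this $j$ we have $\tau4^{j-1}\le2\log r_i$, so
$$A\|D\chi\|_\infty2^j\le L(r_i).$$
Thus $|D\psi(x)|\le L(|x|)$ everywhere.

The proof of Theorem 4.1(b) is unchanged for the steps $h$ that correspond to a retained bump. For $T\ge4\tau$, it gives $v^h(0,x)\to+\infty$ along a sequence $h\to0$. ∎

## 5. The max-plus method with a continuum control

The max-plus method of [1, 2] writes the operator of one mode as
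$$\phi\mapsto G_x\big(\phi(S(x,\cdot))\big),\qquad S(x,W)=S_0x+s_0+\underline\sigma W .$$
Here $S$ is the Euler step of an uncontrolled linear diffusion, so $\underline\sigma$ is invertible, and $S_0$ is invertible for small $h$. Each $G_x$ is a real functional on the Borel functions of $W\in\mathbb R^d$ with at most exponential growth.

Let $q(\cdot,z)$ be the polynomial of degree at most two with coefficient vector $z$. The method relies on two properties; see [2, Theorem 4.1 and Lemma 4.3].

**(M)** Each $G_x$ is monotone, and there is a constant $\alpha$ such that $G_x(\varphi+\lambda)\le G_x(\varphi)+\alpha\lambda$ for all $x$, $\varphi$ and $\lambda\ge0$.

**(Q)** For every bounded Borel map $\bar z$, the function $x\mapsto G_x\big(q(S(x,\cdot),\bar z(\cdot))\big)$ is a polynomial of degree at most two.

The next result assumes nothing else about the form of $G_x$.

**Theorem 5.1.** *Let $S_0$ and $\underline\sigma$ be invertible. If (M) and (Q) hold, then for each $x$ the map $\phi\mapsto G_x(\phi(S(x,\cdot)))$ is affine on continuous functions with compact support.*

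*Proof.* By (M), $|G_x(\varphi)-G_x(\varphi')|\le\alpha\|\varphi-\varphi'\|_\infty$.

Let $b$ and $c$ be bounded Borel functions with compact support. The coordinate $x_1$ is a fixed linear form evaluated at $S(x,W)-s_0-\underline\sigma W$. Therefore $c(W)+x_1b(W)$ can be written as $q(S(x,W),\bar z(W))$ with $\bar z$ bounded.

Taking $b=0$, we see that $x\mapsto G_x(c)-G_x(0)$ is a bounded polynomial. So it is a constant, which we call $F(c)$. For general $b$,
$$F(c+x_1b)=G_x(c+x_1b)-G_x(0)$$
is then a polynomial in $x_1$ with at most linear growth. Hence $F$ is affine along every line, and is therefore affine. It remains to note that $\phi(S(x,\cdot))$ has compact support when $\phi$ does. ∎

**Corollary 5.2.** *Suppose that, for all small $h$, an operator of the above form satisfies (M) and (Q). If these operators are consistent on $C_c^\infty(\mathbb R^d)$ with a Hamiltonian $\mathcal H(x,r,p,\Gamma)$, then $\mathcal H$ is affine in $(r,p,\Gamma)$.*

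*Proof.* By consistency, $\mathcal H(x,\phi(x),D\phi(x),D^2\phi(x))$ is the limit of $h^{-1}\big(G_x(\phi(S(x,\cdot)))-\phi(x)\big)$, which is affine in $\phi$. ∎

The Hamiltonian of a linear quadratic mode is affine in $p$ only if the drift does not depend on $u$. In all other cases, no choice of weights and no truncation can give both (M) and (Q). This does not contradict [2, Theorem 4.2], which assumes (M), but it limits the problems to which that theorem applies. Methods in which the sampled step depends on $u$, as in [13], are outside the scope of Theorem 5.1.

**Remark 5.3.** The loss of (M) affects the max-plus expansion even when the scheme converges. Take $d=1$, one mode, $H(p)=p^2/2$ and $\psi(x)=\max(x,-x)$, with a weight satisfying (W) and (W+). Theorem 4.1(a) applies, and $T_h\psi(x)=|x|+O(\sqrt h)$ uniformly in $x$.

At the sample point $0$, Step (2a) of [2, Algorithm 4.4] selects the random quadratic form $\operatorname{sign}(W)(x+W)$. With exact expectations, its image is
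$$\sqrt h\,\mathbb E\big[\rho(N)|N|\big]+\frac h2\Big(\frac{x\,\mathbb E|N|}{\sqrt h}\Big)^2=\frac{x^2}{\pi}+O(\sqrt h).$$
The expansion requires this form to lie below $T_h\psi$. For $|x|>\pi$, it exceeds $T_h\psi(x)$ by an amount that does not vanish with $h$.
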